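# The optimal decay of residual energy for annealing algorithms with arbitrary acceptance rules

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** — We consider discrete time annealing algorithms which accept an uphill move with a probability depending on time and non-increasing in the energy increment. We ask how small the expected excess energy after $N$ steps can be made, uniformly over the landscapes with at most $m$ states, bounded energy, and proposal probabilities bounded below on the edges. Here $m\ge 9$ is fixed. With the Metropolis rule it is at least of order $1/\ln N$, whatever the temperatures. With rules which decrease in time it is at least of order $(\ln N)^{-5}$. We prove that the optimum over all sequences of rules is $\exp(-\Theta(\sqrt{\ln N}))$. This rate is reached by an explicit nested sequence of thresholds which does not depend on the landscape. More precisely, a small accuracy $\delta$ with failure probability $\varepsilon\le\delta^{20}$ costs $(\delta^{-1}\ln\varepsilon^{-1})^{\Theta(\ln\delta^{-1})}$ steps, whereas the Metropolis rule needs a time exponential in $1/\delta$. The constants in the upper bounds depend on $m$.

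*Key words:* Simulated annealing, threshold accepting, optimal schedules, residual energy.

**RÉSUMÉ.** — Nous optimisons à horizon fini les règles d'acceptation d'un algorithme de recuit, uniformément sur les paysages ayant au plus $m$ états ($m\ge9$ fixé), une énergie bornée et des probabilités de proposition minorées. L'énergie résiduelle optimale après $N$ pas est $\exp(-\Theta(\sqrt{\ln N}))$. Une suite explicite de seuils atteint cette vitesse.

*Classification A.M.S.:* 60 J 10, 90 C 59, 93 E 20.

## CONTENTS

Introduction
1. The optimization problem and its solution
2. Nested threshold schedules
3. Estimates by induction on the number of states
4. A lower bound for all schedules
5. Metropolis schedules and cooling schedules

Conclusion

## INTRODUCTION

Catoni [3] asked how an annealing algorithm should be run when it has to stop at a given time $N$, and whether the best way is to stay in quasi-equilibrium. He showed that optimal decreasing temperatures do not maintain quasi-equilibrium, although in the initial part of the run the density with respect to the Gibbs law stays bounded. The best failure probability for such temperatures is of order $N^{-1/D}$, where the difficulty $D$ is the largest ratio of the depth of a trap to its energy ([4]; see [16] for generalized annealing).

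This is very slow when a trap is almost as low as the ground state. A trap of depth $1$ and energy $\delta$ costs a time exponential in $1/\delta$. The resulting logarithmic decay of the residual energy was described by Huse and Fisher [11] for ensembles of small systems. We investigate how much of this slowness is due to the thermal picture itself. We keep the architecture of the algorithm: one current state, no memory, and an acceptance probability depending only on the time and on the energy increment. We optimize everything else.

The logarithmic law then disappears, and is replaced by $\exp(-\Theta(\sqrt{\ln N}))$. The time needed for accuracy $\delta$ drops from exponential to quasi-polynomial in $1/\delta$, and no schedule makes the residual energy decay like a power of $N$. These statements concern the worst case over all bounded energy functions on a state space of bounded size. We claim nothing useful about the dependence on that size.

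General acceptance probabilities were studied by Anily and Federgruen [2]. Threshold rules were introduced in [5] and [12]. Althöfer and Koschnick [1] used a convexity argument to show that convergent threshold sequences exist on each finite landscape. Franz, Hoffmann and Salamon [7] showed that, on a given landscape, some threshold sequence is optimal among all the rules considered here. These results neither exhibit the sequence nor give a better rate than that of simulated annealing (see also the discussion in [8]). Non-monotone schedules appear in the numerical studies [10] and [15]. Nishimori and Inoue [13] found power laws for non-Metropolis rules in a continuum approximation of one particular model. We know of no earlier sequence of rules which beats the logarithmic law uniformly.

We borrow four ideas. The reduction to thresholds in section 4 is that of [1] and [7]. The bound for the Metropolis rule in section 5 adapts the argument of [3, section 1.1]. The function $\varphi_h$ of section 2 is the $h$-minima transform of mathematical morphology [14]. Words built by nested repetition are a standard tool for probabilistic automata [6]. All proofs are self-contained.

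## 1. THE OPTIMIZATION PROBLEM AND ITS SOLUTION

**DEFINITION 1.1.** — *An energy landscape $(E,U,q)$ consists of a finite set $E$, a function $U:E\to\mathbb R$ and an irreducible Markov matrix $q$ such that $q(x,y)>0$ if and only if $q(y,x)>0$. Distinct states with $q(x,y)>0$ are neighbours.*

*We call $\mathscr L_m$ the class of landscapes with $|E|\le m$ and $q(x,y)\ge1/m$ for all neighbours $x,y$. We call $\mathscr K_m$ the subclass in which $\min U=0$ and $\max U\le2$.*

The number $2$ only fixes the unit of energy.

**DEFINITION 1.2.** — *An acceptance rule is a non-increasing function $a:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$. A schedule of length $N$ is a sequence $\mathbf a=(a_1,\dots,a_N)$ of acceptance rules. It defines a Markov chain by*
$$P(X_n=y\mid X_{n-1}=x)=q(x,y)\,a_n(U(y)-U(x)),\qquad y\ne x .$$
*It is called:*

- *a Metropolis schedule if $a_n(\Delta)=e^{-\Delta/T_n}$ for $\Delta>0$, the temperatures $T_n\in[0,\infty]$ being in any order;*
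- *a cooling schedule if $a_{n+1}\le a_n$ for all $n$;*
- *a threshold schedule if $a_n(\Delta)=\mathbf 1(\Delta\le\theta_n)$, with $\theta_n\ge0$.*

**DEFINITION 1.3.** — *The residual energy of a schedule of length $N$ is*
$$\mathscr R_m(\mathbf a)=\sup_{(E,U,q)\in\mathscr K_m}\ \max_{x\in E}\ \mathbb E\,[U(X_N)\mid X_0=x].$$
*We call $N_m(\delta,\varepsilon)$ the least length $N$ of a schedule for which $P(U(X_N)>\delta)\le\varepsilon$ on every landscape of $\mathscr K_m$ and from every initial state.*

**THEOREM 1.4.** — *For any $m\ge9$ there is $c>0$ such that, for $N$ large enough,*
$$e^{-63\sqrt{\ln N}}\ \le\ \inf_{\mathbf a}\mathscr R_m(\mathbf a)\ \le\ e^{-c\sqrt{\ln N}},$$
*the infimum being over all schedules of length $N$. The upper bound is achieved by an explicit threshold schedule depending only on $m$ and $N$.*

This follows from a more precise result.

**THEOREM 1.5.** — *For any $m\ge2$ there is $C$ such that, for $0<\delta,\varepsilon\le1/3$,*
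$$N_m(\delta,\varepsilon)\le\Big(\frac1\delta\ln\frac1\varepsilon\Big)^{C\ln(1/\delta)}, \tag{1}$$
*and an explicit threshold schedule achieves this bound. There is an absolute constant $\delta_0>0$ such that, for $m\ge9$, $0<\delta\le\delta_0$ and $0<\varepsilon\le\delta^{20}$,*
$$N_m(\delta,\varepsilon)\ge\Big(\frac1\delta\ln\frac1\varepsilon\Big)^{\frac18\ln(1/\delta)}. \tag{2}$$

*Proof of theorem 1.4.* — Take $\delta=\varepsilon=e^{-2c\sqrt{\ln N}}$. For $c$ small, the right member of (1) is at most $N$. We complete the schedule by arbitrary thresholds placed at its beginning. Its residual energy is at most $\delta+2\varepsilon=3\delta$, which gives the upper bound.

Now take $\delta=e^{-3\sqrt{\ln N}}$. If $\mathscr R_m(\mathbf a)\le\delta^{21}$, Markov's inequality gives $N\ge N_m(\delta,\delta^{20})$. Then (2) gives $N\ge N^{9/8}$, which is absurd.

*End of the proof of theorem 1.4.*

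To approach this rate one must both give up the Metropolis rule and reheat.

**PROPOSITION 1.6.** — *Let $m\ge5$ and $N\ge3$, and let $\mathbf a$ be a schedule of length $N$.*

1. *If $\mathbf a$ is a Metropolis schedule, then $\mathscr R_m(\mathbf a)\ge1/(17\ln N)$. If it meets the requirement defining $N_m(\delta,\varepsilon)$, with $\delta\le1/2$, then $N\ge(6\varepsilon)^{-1/(2\delta)}$.*
2. *If $\mathbf a$ is a cooling schedule, then $\mathscr R_m(\mathbf a)\ge c(\ln N)^{-5}$, where $c>0$ is an absolute constant.*

## 2. NESTED THRESHOLD SCHEDULES

We write a threshold schedule as a word, whose letters are the thresholds, and we say that the chain *reads* the word.

The idea is as follows. A burst of thresholds of sum $t$ cannot raise the energy by more than $t$. It therefore separates a barrier of height $t$ from a barrier of height $t+\delta$ with certainty, whereas a temperature separates them only by a factor $e^{-\delta/T}$. But the burst has to be repeated, and a chain which rests in a dip between two bursts can add up their effects. So the dips must be emptied between bursts. This is the same problem at a lower level.

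Solving it at accuracy $\delta$ on every level would take about $1/\delta$ nested repetitions, hence an exponential time. We will show that the accuracy may deteriorate geometrically along the nesting, so that $O(\ln(1/\delta))$ generations are enough.

### 2.1. The flooded energy

Let $\Phi(x,y)$ be the minimum, over the paths from $x$ to $y$, of the largest energy on the path, end points included. For $h\ge0$ we put
$$\varphi_h(x)=\min_{z\in E}\ \max\{\Phi(x,z),\ U(z)+h\}.$$
This is the lowest level at which the component of $x$ in the corresponding sublevel set contains a state lying $h$ or more below that level. It is non-decreasing in $h$, and
$$\varphi_0=U,\qquad \min U+h\le\varphi_h(x)\le U(x)+h . \tag{3}$$
Since $\Phi(y,z)\le\max\{\Phi(y,x),\Phi(x,z)\}$, we also have
$$\varphi_h(y)\le\max\{\varphi_h(x),\Phi(x,y)\}. \tag{4}$$

### 2.2. Trials, stages and relaxations

We fix $m\ge2$ and put $M=2m^m$. We write $\mathbb N=\{0,1,\dots\}$.

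**DEFINITION 2.1.** — *Let $s>0$ and $t\in s\mathbb N$. Consider a sequence of at most $M$ instructions, each of the form $\mathrm{up}(\theta)$ with $\theta\in s\mathbb N$, or $\mathrm{down}(j)$ with $j\in s\mathbb N$ and $j\le t-s$. Its profile is a function $v$ on $[0,\infty)$, initially $v(\xi)=\xi$, which is updated as follows:*

- *$\mathrm{up}(\theta)$ replaces $v(\xi)$ by $\max\{v(\xi),v(0)+\theta\}$ for all $\xi$;*
- *$\mathrm{down}(j)$ replaces $v(\xi)$ by $v(j)-j+\xi$ for $\xi\le j$, and leaves the other values unchanged.*

*The sequence is a trial of level $t$ and mesh $s$ if $v(0)\le t$ after every instruction. The empty sequence is a trial.*

The profile imitates the function $\xi\mapsto\varphi_\xi(X_n)$. Both updates preserve the inequality
$$v(\xi)\ge\xi . \tag{5}$$
In particular every $\theta$ in a trial is at most $t$, and there are at most $(2t/s+2)^M$ trials.

The schedule has three parameters: $\kappa\in(0,1]$, $s_0\in(0,1/3]$ and an integer $L\ge1$. We put $s_k=(1+\kappa)^ks_0$.

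**DEFINITION 2.2.** — *We define the relaxations $R_k(h)$, for $h\le2$, and the stages $S_k(t)$, for $t\in s_k\mathbb N\cap[0,2]$. We call $k$ their generation and $t$ the level of the stage.*

*The word $R_k(h)$ is empty if $h<0$. Otherwise, with $n=\lfloor h/s_k\rfloor$,*
$$R_k(h)=S_k(0)\,S_k(s_k)\cdots S_k(ns_k)\cdots S_k(s_k)\,S_k(0).$$
*With $Q=R_{k+1}(t-s_k)$,*
$$S_k(t)=Q\,\Big(\prod_{(w_1,\dots,w_m)}w_1Q\,w_2Q\cdots w_mQ\Big)^{L}.$$
*The product is a concatenation, in any fixed order, over all $m$-tuples of trials of level $t$ and mesh $s_k$. In a trial, $\mathrm{up}(\theta)$ stands for the letter $\theta$ and $\mathrm{down}(j)$ for the word $R_{k+1}(j)$.*

The recursion stops, since the level drops by at least $s_k$ from generation $k$ to generation $k+1$. All letters of $S_k(t)$ are at most $t$. By "the stages of $R_k(h)$" we mean those of generation $k$.

**LEMMA 2.3.** — *The largest length $\Lambda$ of a relaxation satisfies $\Lambda\le(L/s_0)^{C\ln(1/s_0)}$, where $C$ depends only on $m$ and $\kappa$.*

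*Proof.* — A relaxation of generation $k$ has at most $4/s_0+1$ stages. Each has at most $1+Lm(M+1)(4/s_0+2)^{mM}$ pieces, which are letters or relaxations of generation $k+1$. These relaxations are empty once $s_k>2$, which happens after $O(\kappa^{-1}\ln(1/s_0))$ generations.

*End of the proof of lemma 2.3.*

## 3. ESTIMATES BY INDUCTION ON THE NUMBER OF STATES

An induction on the generations would multiply the errors by a constant at each generation, which is too much. We argue instead by induction on the number of states, for all generations at once.

When the chain reads a letter $\theta$ from a state $x$, we call $U(x)+\theta$ its *reach* at this letter. The next state has energy at most the reach.

If $B\subset E$ is connected, we make it a landscape by turning every proposal which leaves $B$ into a proposal to stay. This preserves the class $\mathscr L_m$. The chains on $B$ and on $E$ can be coupled so as to agree until the second one leaves $B$. Their reaches then agree up to the exit letter included. Hence *there is no exit if all the reaches of the chain on $B$ are below the energies of all the outer neighbours of $B$.*

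We put $p=m^{-1}(2m)^{-M}$.

**PROPOSITION 3.1.** — *There are constants $1=A_1\le\dots\le A_m$, depending only on $m$, with the following property. Let $r\le m$ and $\kappa\le1/A_r$. Consider a landscape of $\mathscr L_m$ with at most $r$ states, an initial state $x$, and a relaxation $R_k(h)$ with $h\ge0$. Each of the following assertions fails with probability at most $\varepsilon_r=A_r\Lambda^{2r}e^{-pL}$.*

**(G)** *(Gain.) If the chain reads a given factor of $R_k(h)$ which meets only stages of level at most $t$, all its reaches are at most $U(x)+t+A_rs_k$.*

**(R)** *(Return.) If the chain reads a given suffix of $R_k(h)$, its final energy is at most $U(x)+A_rs_k$.*

**(S)** *(Safety.) If the chain reads the whole of $R_k(h)$, all its reaches are at most $\max\{\max U,\ \min U+h\}+A_rs_k$.*

A factor is any block of consecutive letters.

### 3.1. The induction step

*Proof of proposition 3.1.* — The case $r=1$ is clear. Assume the result for $r-1$ and put $A=A_{r-1}$. The five lemmas below concern any landscape of $\mathscr L_m$ with at most $r$ states, so that the induction hypothesis applies to its proper connected subsets. We normalize $\min U=0$ and put $W=\max U$.

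The letter $C$ denotes constants depending only on $m$ and $A$. *They do not depend on $\kappa$*, because $s_{k+1}\le2s_k$. We write "w.h.p." for "outside an event of probability at most $C\varepsilon_{r-1}$". A bounded number of such assertions are combined by the strong Markov property. We may assume that $\varepsilon_{r-1}\le1/2$, since otherwise they are void.

**LEMMA 3.2.** — *Let $H=M(2A(m+1)+1)$. From any state, the chain which reads $S_k(t)$ visits w.h.p. a state of energy at most $(W-t+Hs_k)^+$.*

*Proof.* — Put $s=s_k$ and $b_0=(W-t+Hs)^+$. We may assume that $b_0<W$. Replacing $U$ by $\max\{U,b_0\}-b_0$ does not change the chain before it enters $\{U\le b_0\}$. Hence it is enough to prove that the chain visits a given ground state when $W\le t-Hs$.

Put $\rho=2As$ and $\sigma=(m+1)\rho+s$, so that $Hs=M\sigma$. Cut the ordered list of energy values at each gap larger than $\rho$. This divides the states into *layers*, each of energy width at most $m\rho$. We define two moves from a state $g$, given a neighbour $g'$.

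*Climb.* Suppose that the layer of $g'$ is not below that of $g$. We use $\mathrm{up}(\theta)$, where $\theta$ is the least element of $s\mathbb N$ with $\theta\ge U(g')-U(g)$. This leads to $g'$ with probability at least $1/m$.

*Fall.* Otherwise let $e$ be the least energy in the layer of $g$. Let $B$ be the component of $g'$ in $\{U<e\}$ and put $b=\min_BU$. We have $\max_BU<e-\rho$. Let $j$ be the largest element of $s\mathbb N$ with $j<e-\rho-b$. We use $\mathrm{up}(0)$ and then $\mathrm{down}(j)$. The first instruction leads to $g'$ with probability at least $1/m$. By (S) on $B$, the reaches during $R_{k+1}(j)$ are then less than $e$ with probability at least $1/2$, in which case the chain stays in $B$. Thus some $g''\in B$ is the outcome of the two instructions with probability at least $1/(2m^2)$. We fix such a $g''$ as the end of the move.

We claim that if $x$ and $y$ are joined by a path within the lowest $l$ layers, then fewer than $m^l$ moves lead from $x$ to $y$. We argue by induction on $l$, following a simple path. Consider one of its edges $(g,g')$.

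- If $g'$ is in layer $l$, one climb is enough.
- If both states are in lower layers, we use the claim for $l-1$.
- If only $g$ is in layer $l$, we fall to $g''$ and use the claim for $l-1$ to go from $g''$ to $g'$.

The total is at most $(m-1)m^{l-1}$ moves, which proves the claim. So from any state some sequence of at most $M$ instructions leads to the given ground state with probability at least $(2m)^{-M}$.

Let us check that this sequence is a trial. We have $j<W\le t-s$ in every fall. We show that after $n$ moves, ending at $g$,
$$v(\xi)\le\varphi_\xi(g)+n\sigma,\qquad\xi\ge0. \tag{6}$$
For $n=0$ this follows from (3). In a climb, $U(g)\le U(g')+m\rho$. Hence $U(g)+\theta\le U(g')+\sigma$, and $\varphi_\xi(g)\le\varphi_\xi(g')+\sigma$ by (4). So (6) propagates.

In a fall, $\mathrm{up}(0)$ preserves (6) at $g$. We have
$$U(g)-\sigma\le b+j<e\le U(g),$$
and taking for $z$ a lowest state of $B$ shows that $\varphi_j(g)=U(g)$. For $\xi\le j$ we have $\varphi_\xi(g'')\ge\min\{e,b+\xi\}=b+\xi$, so the new value of $v(\xi)$ is at most
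$$U(g)+n\sigma-j+\xi\le\varphi_\xi(g'')+(n+1)\sigma .$$
For $\xi\ge j$ we have $\varphi_\xi(g'')\ge b+j\ge U(g)-\sigma$. As $\Phi(g,g'')=U(g)$, inequality (4) gives $\varphi_\xi(g)\le\varphi_\xi(g'')+\sigma$. This proves (6). Therefore $v(0)\le W+M\sigma\le t$ throughout.

Finally list the states as $x_1,\dots,x_m$, with repetitions if necessary. Choose $w_i$ inductively as the trial just built for a most likely position of the chain which has read $w_1Q\cdots w_{i-1}Q$ from $x_i$. From every state, the chain which reads $w_1Q\cdots w_mQ$ visits the ground state with probability at least $p$. The stage contains $L$ disjoint copies of this word, so the failure probability is at most $e^{-pL}$.

*End of the proof of lemma 3.2.*

**LEMMA 3.3.** — *The chain which reads a suffix of $R_k(h)$ from $x$ ends w.h.p. at an energy at most $U(x)+Cs_k$. The chain which reads the whole of $R_k(h)$ ends w.h.p. at an energy at most $(W-h)^++Cs_k$.*

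*Proof.* — Both assertions are trivial for an empty word. Put $s=s_k$ and let $t$ be the highest level of a stage meeting the suffix.

*Case 1: $U(x)+t+As<W$.* Let $B$ be the component of $x$ in $\{U<W\}$. By (G) on $B$, the chain stays in $B$ w.h.p. By (R) on $B$, its final energy is w.h.p. at most $U(x)+As$.

*Case 2: $W-t\le U(x)+As$.* A given energy value belongs to $[W-t'-As,\ W-t'+Hs]$ for at most $A+H+1$ values of $t'\in s\mathbb Z$. Hence we can choose $t'\in s\mathbb Z$ such that this interval contains no energy value and
$$U(x)+As<W-t'\le U(x)+Cs .$$
If $t'<0$, then $W\le U(x)+Cs$ and there is nothing to prove. Otherwise $0\le t'<t$, so the suffix contains the whole stage $S_k(t')$ of the descending half of $R_k(h)$. By lemma 3.2, during this stage the chain visits w.h.p. a state $y$ with $U(y)\le W-t'+Hs$. By the choice of $t'$, we even have $U(y)<W-t'-As$. From the first such visit on, case 1 applies, and the final energy is w.h.p. less than $W-t'$.

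For the second assertion, apply lemma 3.2 to the highest stage of $R_k(h)$, whose level exceeds $h-s$, and then apply the first assertion.

*End of the proof of lemma 3.3.*

**LEMMA 3.4.** — *Let the chain read $R_k(h)$ from $x$, with $h\ge0$, and let $y$ be its final state. Then w.h.p.*
$$\Phi(x,y)\le\varphi_h(x)+Cs_k,\qquad U(y)\le\varphi_h(x)-h+Cs_k .$$

*Proof.* — Choose $b\in[\varphi_h(x),\varphi_h(x)+mAs_k]$ such that $(b,b+As_k]$ contains no energy value. Let $B$ be the component of $x$ in $\{U\le b\}$. By the definition of $\varphi_h$, we have $\min_BU+h\le b$. If $B\ne E$, then (S) on $B$ bounds the reaches by $b+As_k$. So in any case the chain stays in $B$ w.h.p., and then $\Phi(x,y)\le b$. Lemma 3.3 on $B$ gives w.h.p.
$$U(y)\le\max\{\min_BU,\ \max_BU-h\}+Cs_k\le b-h+Cs_k .$$

*End of the proof of lemma 3.4.*

**LEMMA 3.5.** — *There is a constant $C_1$, depending only on $m$ and $A$, such that if $\kappa\le1/C_1$, assertion (G) holds with the constant $C_1$ outside an event of probability at most $C\Lambda\varepsilon_{r-1}$.*

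*Proof.* — Let $z$ be a ground state. If $x\ne z$, then until its first visit to $z$ the chain lives in a component of $E\setminus\{z\}$, where (G) holds with the constant $A$. Thus it is enough to treat the case $x=z$.

Call a pair $(k,t)$ *shallow* if $t+As_k<W$. For such a pair, (G) on the component of $z$ in $\{U<W\}$ shows that the chain does not leave this component. Together with the first paragraph, this proves:
$$\text{for a shallow pair, (G) holds on $E$ w.h.p., from any state, with the constant $A$.} \tag{7}$$

We may now assume that $W\le t+As_k$ and that the chain reads the factor $u$ from $z$. If a nested relaxation $R_i(j)$ ends within $u$, then at its end, w.h.p.,
$$U(X)\le(W-j)^++Cs_i . \tag{8}$$
Indeed this is the second assertion of lemma 3.3 if the chain has read all of $R_i(j)$. It follows from the first assertion if $u$ begins inside $R_i(j)$. It is trivial if $j<0$.

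Fix a letter of $u$. It is an instruction $\mathrm{up}(\theta)$ in a trial of some stage $S_l(t_l)$, and it lies in nested stages
$$S_k(t_k)\supset\dots\supset S_l(t_l),\qquad t_k\le t,\qquad t_{i+1}\le t_i-s_i .$$
We bound the reach at this letter, w.h.p., in two cases.

*Case 1: some pair $(i,t_i)$ is shallow.* Take the least such $i$. The chain begins its reading of $S_i(t_i)$ at an energy at most $W-t_i+Cs_i$. This is clear if $u$ begins in this stage, or if $t_i=0$. Otherwise the preceding stage ends with some $R_{i+1}(j)$ where $j\ge t_i-2s_i$, and we use (8). By (7), the reach is at most $W+Cs_i$. If $i=k$, this is at most $t+Cs_k$. If $i>k$, it is at most $t_{i-1}+Cs_{i-1}$, since $(i-1,t_{i-1})$ is not shallow.

*Case 2: no pair $(i,t_i)$ is shallow.* Then $W\le t_l+As_l$. Consider the first boundary between instructions of the trial which the chain meets, the beginning of the trial counting as a boundary. There the energy is at most $Cs_l$. If $u$ begins before the trial, this is (8) for the word $Q=R_{l+1}(t_l-s_l)$ preceding the trial. Otherwise it follows from the first assertion of lemma 3.3. By (3) and (5), at this boundary
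$$\varphi_\xi(X)\le v(\xi)+\lambda,\qquad\xi\ge0, \tag{9}$$
with $\lambda=Cs_l$, where $v$ is the current profile of the trial.

Let $X'$ be the state after the next instruction. For $\mathrm{up}(\theta')$, inequality (4) gives $\varphi_\xi(X')\le\max\{\varphi_\xi(X),U(X)+\theta'\}$, so (9) is preserved. For $\mathrm{down}(j)$, lemma 3.4 together with (3) and (4) gives
$$\varphi_\xi(X')\le\varphi_j(X)-j+\xi+Cs_l\quad(\xi\le j),\qquad \varphi_\xi(X')\le\varphi_\xi(X)+Cs_l\quad(\xi\ge j).$$
So (9) is preserved if we increase $\lambda$ by $Cs_l$. There are at most $M$ instructions. Hence the reach at our letter is at most $v(0)+\theta+Cs_l\le t_l+Cs_l$.

In both cases the reach is at most $t+C_1s_k$, or at most $t_i+C_1s_i$ for some $i$, where $C_1\ge A$ does not depend on $\kappa$. If $\kappa C_1\le1$, then
$$t_{i+1}+C_1s_{i+1}\le t_i-s_i+C_1(1+\kappa)s_i\le t_i+C_1s_i .$$
Thus the drop in level pays for the coarser mesh, and the reach is at most $t+C_1s_k$. We conclude by a union bound over the letters of $u$.

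*End of the proof of lemma 3.5.*

**LEMMA 3.6.** — *If $\kappa\le1/C_1$, assertion (S) holds with a constant $C$ outside an event of probability at most $C\Lambda^2\varepsilon_{r-1}$.*

*Proof.* — Each stage $S_k(t)$ is entered w.h.p. at an energy at most $(W-t)^++Cs_k$. This is trivial for the first stage. For the others it is lemma 3.3, applied to the last word $Q$ of the preceding stage. By lemma 3.5, the reaches in the stage are then at most $\max\{W,t\}+Cs_k$. There are at most $\Lambda$ stages.

*End of the proof of lemma 3.6.*

Lemmas 3.3, 3.5 and 3.6 give the three assertions for a large enough constant $A_r\ge C_1$, which depends only on $m$ and $A_{r-1}$.

*End of the proof of proposition 3.1.*

### 3.2. The upper bound

**THEOREM 3.7.** — *For any $m\ge2$ there is $C$ such that, for $0<\delta,\varepsilon\le1/3$ and a suitable choice of $\kappa,s_0,L$, the word $R_0(2)$ has length at most $(\delta^{-1}\ln\varepsilon^{-1})^{C\ln(1/\delta)}$ and has the following property. On any landscape of $\mathscr L_m$ and from any state $x$, with probability at least $1-\varepsilon$, the final energy is at most*
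$$\min_{z\in E}\ \max\{U(z),\ \Phi(x,z)-2\}+\delta . \tag{10}$$

*Proof.* — Take $\kappa=1/A_m$ and apply lemma 3.4 with $r=m$, $k=0$ and $h=2$. Choose $s_0=\delta/C_2$, where $C_2\ge1$ bounds the constant of that lemma. Then (10) holds outside an event of probability at most $C\Lambda^{2m}e^{-pL}$.

Take $L=\lceil C_3\delta^{-1}\ln\varepsilon^{-1}\rceil$ with $C_3\ge C_2$. Since $L\ge1/s_0$, lemma 2.3 gives $\ln\Lambda\le C(\ln L)^2$. For $C_3$ large, the failure probability is therefore at most $e^{-pL/2}\le\varepsilon$. The bound on the length follows from lemma 2.3.

*End of the proof of theorem 3.7.*

On $\mathscr K_m$ the quantity (10) equals $\delta$. **This proves (1).**

The result can also be expressed with the usual constants of the theory. Let $\min U=0$, and let $\Phi_0(x)$ be the minimum of $\Phi(x,z)$ over the ground states $z$. The critical depth of [9] is the maximum of $\Phi_0(x)-U(x)$. The difficulty of [3], [4] is the maximum of $(\Phi_0(x)-U(x))/U(x)$ over the states with $U(x)>0$.

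**COROLLARY 3.8.** — *Let $m\ge2$ and $0<\delta,\varepsilon\le1/3$. On each of the following classes, a single threshold schedule achieves $P(U(X_N)>\delta)\le\varepsilon$ from every state, with $C=C(m)$:*

1. *the landscapes of $\mathscr L_m$ with $\min U=0$ and critical depth at most $1$, with $N\le(\delta^{-1}\ln\varepsilon^{-1})^{C\ln(1/\delta)}$;*
2. *the landscapes of $\mathscr K_m$ of difficulty at most $D$, where $D\ge2$, with $N\le\big(D\ln\frac1{\delta\varepsilon}\big)^{C\ln D}$.*

*Proof.* — In the first class, (10) is at most $\max\{\delta,\ U(x)-2/3\}$. Hence $m$ readings of the word of theorem 3.7, built for $\varepsilon/m$, are enough.

In the second class, $U(x)\le u$ implies $\Phi_0(x)\le(1+D)u$. Take the word of accuracy $1/(1+D)$ and multiply its letters by $(1+D)u/2$. By (10), it brings the chain from $\{U\le u\}$ to $\{U\le u/2\}$. We use this for the first $n=\lceil\log_2(2/\delta)\rceil$ values $u=2,1,\frac12,\dots$, each time with failure probability $\varepsilon/n$.

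*End of the proof of corollary 3.8.*

## 4. A LOWER BOUND FOR ALL SCHEDULES

We prove (2) by showing that nesting cannot be avoided. To empty a trap, a schedule must make many attempts at its barrier. Between two attempts of height $1-\sigma$ it must empty the dips of depth $1-2\sigma$. The barrier of such a dip can be divided into two steps in about $1/\sigma$ ways, and each needs its own attempts. These attempts must in turn be separated, and so on.

In this section $\delta$ is smaller than an absolute constant, $\varepsilon\le\delta^{20}$, and
$$K=\tfrac12\ln(1/\varepsilon)\ge10\ln(1/\delta).$$
We consider a schedule of length $N$ which meets the requirement defining $N_m(\delta,\varepsilon)$, with $m\ge9$.

### 4.1. The test landscapes

All our landscapes are paths, with $q=1/4$ between consecutive states and the remaining mass on the diagonal. A *slope* $(a,b)$ consists of three consecutive states, its foot, middle and summit, with energies $e$, $e+a$ and $e+a+b$ for some $e$.

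Put $\sigma_i=2^{i+1}\delta$, and let $I$ be the last index with $\sigma_I\le\sqrt\delta$. For $0\le i\le I$ let
$$\mathscr T_i=\{(a,\,1-\sigma_i-a):\ a\in\sigma_i\mathbb N\cap[\tfrac14,\tfrac12]\}.$$
We have
$$I\ge\tfrac12\ln(1/\delta),\qquad \frac1{8\sqrt\delta}\le|\mathscr T_i|\le\frac1{\sigma_i}\le\frac1{2\delta}. \tag{11}$$
Fix $\tau_0\in\mathscr T_0$. Each test landscape runs from a state $f$ of energy $0$ to a state $g$.

- *Type 1 (five states).* For $(a,b),(\tilde a,\tilde b)\in\mathscr T_i$ with $\tilde a>a$, go up the slope $(\tilde a,b)$ and down $\tau_0$. Since $\tilde a+b\ge1$, we have $U(g)\ge2\delta$.
- *Type 2 (nine states).* For $i<I$, $\tau_1,\tau_2\in\mathscr T_i$ and $\tau'\in\mathscr T_{i+1}$, go up $\tau_1$, down $\tau'$ to a state $g'$, up $\tau_2$ and down $\tau_0$. Here $U(g')=\sigma_i$ and $U(g)=2\delta$.

There are at most $\sum_i2\sigma_i^{-3}\le\delta^{-3}$ test landscapes. They belong to $\mathscr K_m$, and in each of them $f$ is the only state of energy at most $\delta$. We always start the chain at $g$.

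On the finite set of increments occurring in these landscapes, each rule $a_n$ is a mixture of threshold rules. Drawing the thresholds independently reproduces the law of the chain. The sum of the failure probabilities has mean at most $\varepsilon\delta^{-3}\le e^{-K}$. Hence there is a deterministic word $\theta_1\cdots\theta_N$ such that
$$P(X_N\ne f)\le e^{-K}\quad\text{on every test landscape.} \tag{12}$$
We work with this word from now on.

At any given time, the chain is at a local minimum with probability at least $1/16$. Indeed it starts from one, and from any state it is at one two steps later with at least this probability.

### 4.2. Attempts and their weights

**DEFINITION 4.1.** — *An attempt at a slope $\tau=(a,b)$ is a pair of times $n<n'$ such that $\theta_n\ge a$ and $n'$ is the first time after $n$ with $\theta_{n'}\ge b$. Its weight is $\frac1{16}(3/4)^{n'-n-1}$. For an interval $J$ of times, $\omega_\tau(J)$ is the total weight of the attempts at $\tau$ with both times in $J$.*

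The weight is the probability that a chain at the foot moves to the middle at time $n$, stays there, and moves to the summit at time $n'$. By the beginning of $J$ we mean the time $\min J-1$.

**LEMMA 4.2.** — *Suppose that the chain is at a local minimum at the beginning of $J$. Let $\omega$ be the sum of $\omega_\tau(J)$ over the one or two slopes rising from this minimum. With probability at least $e^{-4\omega}$, the chain reaches no summit during $J$. For each of these slopes $\tau$, it reaches the summit of $\tau$ during $J$ with probability at least $\frac14\omega_\tau(J)e^{-4\omega}$.*

*Proof.* — Let $h_n$ be the probability that a chain which is at the minimum at time $n-1$ leaves it at time $n$ and reaches a summit within $J$ before coming back. From a middle state, the probability of going up before going down is at most $1/2$. So $h_n$ is at most twice the total weight of the attempts in $J$ at these slopes which start at $n$. In particular $h_n\le1/4$ and $\sum h_n\le2\omega$.

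Let $u_n$ be the probability of reaching no summit by the end of $J$, starting from the minimum at time $n$. Then $u_{n-1}\ge(1-h_n)\min_{n'\ge n}u_{n'}$. By backward induction, the first probability of the lemma is at least $\prod(1-h_n)\ge e^{-4\omega}$.

From the minimum or from a middle state, the next state is the minimum with probability at least $1/4$. Hence, for each $n\in J$, with probability at least $\frac14e^{-4\omega}$ the chain is at the minimum at time $n-1$ and has reached no summit. It then carries out an attempt starting at $n$ with probability equal to its weight. These events are disjoint for different $n$.

*End of the proof of lemma 4.2.*

Let $J^*=(n^*,N]$ be the longest terminal interval with $\omega_{\tau_0}(J^*)\le K/8$. If $n^*$ were $0$, lemma 4.2 would give $P(X_N\ne f)\ge e^{-K/2}$, contrary to (12). Hence
$$\omega_{\tau_0}(J^*)\ge K/8-1/16\ge K/9. \tag{13}$$

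Say that the chain is *captured* if it visits $g$, or the summit nearest to $g$, at some time in $[n^*,N]$. By lemma 4.2, a captured chain ends outside $f$ with probability at least $e^{-K/2}/16$. So, by (12), on every test landscape
$$P(\text{capture})\le16\,e^{-K/2}\le16\,\delta^5. \tag{14}$$

We put $\Omega_i(J)=\sum_{\tau\in\mathscr T_i}\omega_\tau(J)$. This vanishes when $J$ is a single time.

**LEMMA 4.3.** — *For adjacent disjoint intervals $J,J'\subset J^*$,*
$$\Omega_i(J)+\Omega_i(J')\le\Omega_i(J\cup J')\le\Omega_i(J)+\Omega_i(J')+3 .$$

*Proof.* — Let $J$ come first. We must bound the weight of the attempts which start in $J$ and end in $J'$. For a given slope they all end at the same time, so their total weight is at most four times the largest one.

Suppose that two slopes $(a,b)$ and $(\tilde a,\tilde b)$ of $\mathscr T_i$, with $\tilde a>a$, have such attempts $(n,n')$ and $(\tilde n,\tilde n')$, both of weight at least $\delta$. Then $\tilde n<n'$ and
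$$n'-\tilde n-1\le(n'-n-1)+(\tilde n'-\tilde n-1).$$
So there is an attempt at $(\tilde a,b)$ which starts at $\tilde n$ and has weight at least $\delta^2$. On the corresponding landscape of type 1, the chain is at $f$ or $g$ at time $\tilde n-1$ with probability at least $1/16$. It is therefore captured with probability at least $\delta^2/16$, contrary to (14).

Hence at most one slope has such an attempt of weight at least $\delta$. By (11), the total weight is at most $4(1/16+\delta|\mathscr T_i|)\le3$.

*End of the proof of lemma 4.3.*

**LEMMA 4.4.** — *Let $i<I$, and let $J\subset J^*$ be an interval with $14\le\Omega_i(J)\le17$. Then $\omega_{\tau'}(J)\ge K/16$ for every $\tau'\in\mathscr T_{i+1}$.*

*Proof.* — Let $J_1$ be the shortest initial segment of $J$ with $\Omega_i(J_1)\ge1$. Skip the next two times and call $J_2$ the rest of $J$. Lemma 4.3 gives $\Omega_i(J_1)\le4$ and $\Omega_i(J_2)\ge14-4-9=1$. By (11) there are $\tau_1,\tau_2\in\mathscr T_i$ with $\omega_{\tau_1}(J_1)\ge\delta$ and $\omega_{\tau_2}(J_2)\ge\delta$.

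Consider the landscape of type 2 built on $\tau_1,\tau',\tau_2$. At the beginning of $J$ the chain is at $f$, $g'$ or $g$ with probability at least $1/16$. At $g$ it is already captured. For the other two states we use lemma 4.2.

- From $f$, it reaches the first summit during $J_1$ with probability at least $\delta e^{-16}/4$. Two steps later it is at $g'$ with probability $1/16$.
- From $g'$, at any time between the beginnings of $J$ and $J_2$, it reaches the second summit within $J$ with probability at least $\frac\delta4e^{-68-4\omega_{\tau'}(J)}$.

So the capture probability is at least $c\,\delta^2e^{-4\omega_{\tau'}(J)}$, with $c>0$ absolute. By (14),
$$\omega_{\tau'}(J)\ge K/8-\tfrac12\ln(1/\delta)-O(1)\ge K/16 .$$

*End of the proof of lemma 4.4.*

*Proof of (2).* — Suppose that $i<I$ and $\Omega_i(J^*)\ge28$. Cut from $J^*$ successive shortest intervals with $\Omega_i\ge14$, until the remainder has $\Omega_i<14$. By lemma 4.3, each of them has $\Omega_i\le17$, and their number $n$ satisfies $\Omega_i(J^*)\le20n+14$. Hence $n\ge\Omega_i(J^*)/40$. Lemma 4.4 and (11) give
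$$\Omega_{i+1}(J^*)\ge\frac{\Omega_i(J^*)}{40}\cdot\frac K{16}\cdot\frac1{8\sqrt\delta}\ge K\delta^{-1/4}\,\Omega_i(J^*).$$
By (13), $\Omega_0(J^*)\ge K/9\ge28$, so this holds for all $i<I$. On the other hand, lemma 4.3 gives $\Omega_I(J^*)\le3N$. Therefore
$$N\ge(K\delta^{-1/4})^{I}\ge(2K/\delta)^{\frac18\ln(1/\delta)} .$$

*End of the proof of theorem 1.5.*

## 5. METROPOLIS SCHEDULES AND COOLING SCHEDULES

It remains to see that each of the two classical restrictions forces a logarithmic rate. We again use paths with $q=1/4$, and we start the chain at the right end $g$.

*Proof of proposition 1.6, part 1.* — Take three states $f,y,g$ with energies $0,\ 1+\gamma,\ \gamma$, where $0<\gamma\le1$. Put $\zeta_n=e^{-1/T_n}$ and $p_n=P(X_n=g)+\frac12P(X_n=y)$. Then
$$p_n-p_{n-1}=\frac{\zeta_n}8\big(\zeta_n^\gamma P(X_{n-1}=f)-P(X_{n-1}=g)\big)\ge\frac{\zeta_n}8\big(\zeta_n^\gamma(1-2p_{n-1})-p_{n-1}\big).$$
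Thus $p_n\ge(1-\zeta_n/8)p_{n-1}$ always. Moreover $p_n\ge p_{n-1}$ when $p_{n-1}\le N^{-\gamma}/4$ and $\zeta_n\ge1/N$. Considering the last time at which $p_n>N^{-\gamma}/4$, we get
$$P(X_N\ne f)\ge p_N\ge\frac78\Big(1-\frac1{8N}\Big)^N\frac{N^{-\gamma}}4\ge\frac{N^{-\gamma}}6 .$$
The choices $\gamma=1/\ln N$ and $\gamma=2\delta$ give the two assertions.

*Proof of part 2.* — Put $\ell=\lceil\log_2(2N)\rceil+1$ and $\gamma=1/\ell$. Take five states $f,y,g',y',g$ with energies $0,\ 1,\ 1-\alpha,\ 1+\gamma,\ \gamma$, where $\alpha\in\{\gamma,2\gamma,\dots,1-\gamma\}$ is to be chosen. It is enough to show that $P(X_N\ne f)\ge c\,\ell^{-4}$. Here $c$ denotes positive absolute constants.

Call $\sum_{n\in J}a_n(1)$ the *mass* of $J$, and let $(n^*,N]$ be the longest terminal interval of mass at most $2$. After a visit to $\{y',g\}$ at a time at least $n^*-2$, the chain ends outside $f$ with probability at least $c$. So it is enough to produce such a visit with probability at least $c\,\ell^{-4}$. If $n^*\le2$, time $0$ will do.

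Otherwise $(n^*,N]$ has mass larger than $1$, and its subinterval where $a_n(1)\ge1/(2N)$ has mass at least $1/2$. On this subinterval, each of the $\ell$ non-increasing sequences $a_n(i\gamma)$, $1\le i\le\ell$, changes its dyadic range at most $\ell-1$ times. Hence it contains an interval $J$, of mass $\mu\ge1/(2\ell^2)$, on which each sequence varies by a factor at most $2$. On $J$ we have $a_n(1)/a_n(\gamma)\ge2^{-(\ell-1)}$. So we can choose $\alpha$ such that $a_n(\alpha+\gamma)\ge a_n(\alpha)/2$ at one time of $J$. Then $a_n(\alpha+\gamma)\ge a_n(\alpha)/8$ throughout $J$.

Suppose that $a_n(1)\ge\mu/8$ for some $n\in J$. The same holds at all earlier times. Whatever its state at time $n-3$, the chain then visits $\{y',g\}$ during $[n-3,n]$ with probability at least $c\mu^2$.

In the remaining case we can divide $J$ into two intervals $J_1,J_2$ of mass at least $\mu/4$, separated by one time. Whatever its state at the beginning of $J$, the chain visits $\{g',y',g\}$ between the beginnings of $J$ and $J_2$ with probability at least $c\mu$. From $g'$ it moves before the end of $J$ with probability at least $c\mu$. This move is to $y'$ with conditional probability at least $1/9$. The visit again has probability at least $c\mu^2$.

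*End of the proof of proposition 1.6.*

## CONCLUSION

In [3], the best decreasing temperatures were seen to depart from quasi-equilibrium by a bounded factor in the initial part of the run. When the acceptance rule is also free, abandoning the thermal picture brings a much larger gain. On state spaces of bounded size, the cost of the accuracy falls from exponential to quasi-polynomial, with no memory and no knowledge of the landscape. The lower bound shows that this order is the right one. Its proof displays the same structure as the construction: a logarithmic number of nested generations, each with polynomially many kinds of attempts.

Our constants grow very fast with $m$, and the schedule is not meant for practical use. The true dependence on $m$ of the constant in front of $\sqrt{\ln N}$ remains open. So does the problem in continuous time, where a threshold cannot be applied to exactly one proposal.
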